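# Removing Quantile Crossing with One Hidden Layer Amplifies Worst-Case Errors Linearly in the Number of Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental quantile functions (IQF; Park et al., 2022) prevent quantile crossing with one layer that rectifies the increments between $K$ knots and adds them up. This layer can multiply the $\ell_1$ error of a forecast by $K$, whereas sorting never increases it. We show that no layer of the same depth does better in order of magnitude. Every non-crossing layer with one hidden layer, of any width and with any continuous activations of at most linear growth, has worst-case amplification over $\mathbb R^K$ at least $cK$. The constant $c$ is absolute but extremely small, so the bound is asymptotic. The proof also shows that, in sufficiently high dimension, no one-hidden-layer ReLU network retracts Euclidean space onto a simplex, although such a network exists in the plane. Finally, we construct a ReLU layer with two hidden layers, $O(K\log K)$ units and amplification $O(\log^2K)$.

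## 1 INTRODUCTION

Neural forecasters often describe a predictive distribution by its quantiles at $K$ fixed levels, called knots. An unconstrained network may output these values in the wrong order, which is known as *quantile crossing*. Park et al. (2022) remove crossing with a simple output layer that predicts the lowest quantile and accumulates non-negative increments. Interpolation between the knots then gives a full quantile function, and more knots give a finer description of the distribution.

A layer that removes crossing should also preserve accuracy. Sorting does so, because it never moves a forecast further from the true quantiles. The incremental layer behaves differently. It discards a negative increment but keeps the positive increment that compensated for it, so an error at one knot can shift every later knot.

This looks like a defect that a better design could repair. One could add units that compare distant knots, use weights of both signs, or widen the layer. The known lower bounds for sorting do not exclude such a repair, since a non-crossing layer has great freedom in what it outputs on crossing inputs.

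In this paper, we determine how far the layer can be improved at the same depth. We measure a layer by the worst-case factor by which it amplifies $\ell_1$ error, which is exactly $K$ for IQF (in Section 2). We prove that every layer with one hidden layer and continuous activations of at most linear growth has amplification $\Omega(K)$, regardless of its width and weights (in Section 3). Hence IQF is optimal in this class up to an absolute constant. We then reduce the amplification to $O(\log^2K)$ with two hidden layers of near-linear size (in Section 4). All proofs are in the supplementary material.

### 1.1 Related Works

**Non-crossing Layers.** Accumulating non-negative spacings goes back at least to Schmidt and Zhu (2016). Besides Park et al. (2022), neural versions appear in Padilla et al. (2020), with softplus increments, and in Shen et al. (2025). Sorting and isotonic projection never increase $\ell_p$ error or quantile loss (Chernozhukov et al., 2010; Fakoor et al., 2023, Propositions 1 and 2), and sorting has been used as a network layer (Decke et al., 2024). These works analyze particular layers. Our lower bound applies to all layers of a given depth.

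**Depth of ReLU Networks.** One hidden ReLU layer cannot compute $\max\{0,x_1,x_2\}$ (Mukherjee and Basu, 2017), so it cannot sort. Two hidden layers can represent every continuous piecewise linear function, a result of Brunck et al. (2026). For the maximum of $K$ numbers, Zimmermann (2026) gives a construction with widths $O(K^2)$ and $2^{O(K\log K)}$. Size bounds for the maximum and the median are studied by Safran et al. (2024), Safran (2026) and Dutta et al. (2026). These results concern prescribed target functions. We know of no earlier width-independent lower bound for all maps that enforce the ordering constraint.

**Origins of the Techniques.** Our lower bound replaces each ReLU by the function $t\log t$. The resulting identity is a moment condition of the kind known for the Radon transform (Helgason, 1999). The contradiction we draw from it is inspired by the use of entropy as a nontrivial quasi-linear map (Ribe, 1979; Kalton and Peck, 1979), and it uses the standard random-partition decoupling (Vershynin, 2018, Section 6.1). Our construction borrows binary search from monotonicity testing and reconstruction (Ergün et al., 2000; Saks and Seshadhri, 2010), and averaging over shifts from Coifman and Donoho (1995). The proofs use none of these results as black boxes.

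## 2 PRELIMINARIES

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. For a vector $x$, $\sigma(x)$ is the sum of its coordinates. Inequalities and absolute values of vectors are taken coordinatewise. Throughout, $K\ge2$.

### 2.1 Quantile Forecasts on Knots

A *raw forecast* is a vector $y\in\mathbb R^K$. It is free of crossing if it belongs to
$$\mathcal M=\{q\in\mathbb R^K:q_1\le\dots\le q_K\}.$$

**Continuous Ranked Probability Score (CRPS).** Take the knots $\alpha_k=(k-\frac12)/K$ and the quantile loss $\rho_\alpha(t)=\alpha t_++(1-\alpha)t_-$. The loss of $y$ at an outcome $z$ is
$$L(y,z)=\frac2K\sum_{k=1}^K\rho_{\alpha_k}(z-y_k).$$
For $y\in\mathcal M$, this is the CRPS of the step quantile function with values $y_k$. Since $|L(y,z)-L(y',z)|\le\frac2K\|y-y'\|_1$, we measure errors in $\ell_1$. The generalization analysis of Park et al. (2022) uses the corresponding $L_1$ norm.

### 2.2 Non-crossing Layers

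**Definition 1.** A *non-crossing layer* is a map $R:\mathbb R^K\to\mathcal M$. Its *amplification* $\Lambda(R)\in[0,\infty]$ is the infimum of all $\Lambda$ for which there is a finite $\eta$ such that
$$\|R(y)-q\|_1\le\Lambda\|y-q\|_1+\eta\qquad\text{for all }y\in\mathbb R^K,\ q\in\mathcal M.\tag{1}$$

Here $q$ plays the role of the true quantiles. The slack $\eta$ admits smooth layers, which do not reproduce valid forecasts exactly. Fixing $y$ and taking $q=t\mathbf 1$ with $t\to\infty$ shows that $\Lambda(R)\ge1$. Sorting attains this value.

**Definition 2.** A map between Euclidean spaces is *shallow* if it has the form
$$y\mapsto Wy+b+\sum_{i=1}^Nc_i\,\psi_i(a_i^\top y),\tag{2}$$
where $W$ is a matrix, $b,a_i,c_i$ are vectors, and each $\psi_i:\mathbb R\to\mathbb R$ is continuous with $\sup_t|\psi_i(t)|/(1+|t|)<\infty$. It is a *shallow ReLU network* if $\psi_i(t)=(t+b_i)_+$ for all $i$. Such a network is *bias-free* if $b=0$ and all $b_i=0$.

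The width $N$ is any finite number, the weights are unrestricted, and every Lipschitz activation is allowed.

### 2.3 The Incremental Layer

Consider IQF with ReLU increments, and let $y$ be the forecast it would output if its final rectification were removed. Its actual output on the knots is
$$R_{\rm IQF}(y)_k=y_1+\sum_{j<k}(y_{j+1}-y_j)_+ .$$
This is a bias-free shallow ReLU network.

**Lemma 1.** $\Lambda(R_{\rm IQF})=K$. The same holds with softplus in place of ReLU.

## 3 LOWER BOUND FOR ONE HIDDEN LAYER

We fix the absolute constants
$$n_0=\lceil e^{100}\rceil,\qquad \epsilon_0=\frac1{500\,n_0},\qquad c=\frac{\epsilon_0}{8n_0}>10^{-91}.$$

### 3.1 Error Amplification

**Theorem 1.** Every shallow non-crossing layer $R$ on $\mathbb R^K$ satisfies $\Lambda(R)\ge cK$.

Together with Lemma 1, this shows that the optimal amplification with one hidden layer is $\Theta(K)$. For bias-free ReLU layers, we can also describe the failure: an error at a bounded number of knots spreads to a quarter of all knots.

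**Theorem 2.** Let $K\ge4n_0$. Let $R$ be a non-crossing layer that is a bias-free shallow ReLU network and fixes every point of $\mathcal M$. Then there are $q\in\mathcal M\cap[0,1]^K$ and $y\in[-1,1]^K$ such that:

1. $y$ and $q$ differ at fewer than $n_0$ knots, and $\|y-q\|_1\le n_0$;
2. $|R(y)_k-q_k|>\epsilon_0/2$ at $K/4$ or more knots.

The failure is visible in the CRPS. For a random outcome $Z$, let $\mathcal E(y)=\mathbb E L(y,Z)-\min_{y'}\mathbb E L(y',Z)$ be the excess loss.

**Corollary 1.** Under the assumptions of Theorem 2, there are an outcome $Z\in[0,1]$ and a raw forecast $y\in[-1,1]^K$ with
$$\mathcal E(y)\le\frac{2n_0}K,\qquad \mathcal E(\mathrm{sort}(y))\le\frac{2n_0}K,\qquad \mathcal E(R(y))\ge\frac{\epsilon_0}{32}.$$

Thus the raw and sorted forecasts become optimal as $K$ grows, while the output of the layer does not.

**Remark.** The constant $c$ is so small that Theorem 1 says nothing at the values of $K$ used in practice. One extra assumption gives a useful constant. Suppose that $R$ is a bias-free shallow ReLU non-crossing layer that fixes $\mathcal M$ and, like $R_{\rm IQF}$, maps non-increasing vectors to constant vectors. Then $\Lambda(R)\ge\lfloor K/2\rfloor$ for every $K$ (Section C.4).

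### 3.2 An Obstruction on the Simplex

Consider a short window of knots between two long flat stretches. A stable layer must leave both stretches almost in place. Inside the window, it must therefore make all increments non-negative while almost preserving their sum. The next result shows that one hidden layer cannot do this.

**Proposition 1.** Let $n\ge e^{100}$ and $\epsilon=1/(500n)$. No bias-free shallow ReLU network $\phi:\mathbb R^n\to\mathbb R^n$ has all three of the following properties:

- (i) $\phi(\delta)=\delta$ whenever $\delta\ge0$;
- (ii) $\phi(\delta)\ge0$ whenever $\sigma(\delta)\ge0$;
- (iii) $\sigma(\phi(\delta))\le\sigma(\delta)+\epsilon\|\delta\|_1$ whenever $\sigma(\delta)\ge0$.

**Corollary 2.** Let $\Delta\subset\mathbb R^d$ be a $d$-dimensional simplex with $d\ge e^{100}$. No shallow ReLU network, with or without biases, maps $\mathbb R^d$ into $\Delta$ and fixes every point of $\Delta$.

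**Low Dimensions.** Some condition on the dimension is necessary. Let $g(t)=\min(|t|,1)$, which is even and subadditive. The shallow ReLU network
$$x\mapsto\tfrac12\big(g(x_1+x_2)+g(x_1)-g(x_2),\ \ g(x_1+x_2)-g(x_1)+g(x_2)\big)$$
has non-negative coordinates with sum at most 1. It fixes the triangle $\{x\ge0,\ x_1+x_2\le1\}$, so it retracts the plane onto that triangle.

**Outline of the Proof.** Replacing each ReLU by $t\log t$ turns output $j$ of the network into a smooth function $F_j$ on the positive orthant. The second derivatives of $F_j$ are averages of values of the network. Non-negativity forces $F_j$ to curve in its own coordinate at least as much as $u_j\log u_j$. Property (iii) forces the total curvature to be small, so the terms $\partial_l^2F_j$ with $l\ne j$ must cancel the diagonal ones. We show that they cannot do so at a random point whose coordinates are spread over many scales.

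## 4 STABLE REPAIR WITH TWO HIDDEN LAYERS

We build the output from coarse to fine scales. At scale $2^\ell$, we keep a forecast $r^\ell$ that is ordered along steps of that length. We also keep a budget $C_k^\ell$, which records how much room is guaranteed between positions $k$ and $k+2^\ell$. The budgets are updated without being rectified, so all of them are available after one hidden layer.

**Architecture Design.** Let $J=\lceil\log_2K\rceil$. Extend $y$ to all integers by $y_k=-\|y\|_1$ for $k\le0$ and $y_k=\|y\|_1$ for $k>K$. Put
$$d^\ell_k=y_{k+2^\ell}-y_k,\qquad r^J=y,\qquad C^J=d^J.$$
For $\ell=J,\dots,1$, write $h=2^{\ell-1}$ and $d=d^{\ell-1}$, and define
$$
\begin{aligned}
m_k&=\min\{(d_k)_+,(C_k^\ell)_+\}=(C_k^\ell)_+-\big(C_k^\ell-(d_k)_+\big)_+,\\
r_k^{\ell-1}&=\tfrac12\big(r_k^\ell+r_{k-h}^\ell+m_{k-h}\big),\\
C_k^{\ell-1}&=\tfrac12\big(C_{k-h}^\ell-(d_{k-h})_+\big)+\tfrac12\big(C_k^\ell-(d_{k+h})_+\big).
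\end{aligned}\tag{3}
$$
The output is $R_2(y)=(r_1^0,\dots,r_K^0)$.

**Theorem 3.** The map $R_2$ is a non-crossing layer. It is a bias-free ReLU network with two hidden layers and $O(K\log K)$ units, and it can be evaluated in $O(K\log K)$ operations. For all $y\in\mathbb R^K$ and $q\in\mathcal M$,
$$\|R_2(y)-q\|_1\le\Big(1+\frac{J(J+3)}4\Big)\|y-q\|_1 .$$

In particular, $R_2$ fixes every forecast without crossing. At $K=128$ the bound is $18.5$, against $128$ for IQF.

**Comparison of Layers.** Table 1 summarizes the results.

| Layer | Hidden layers | Units | Amplification |
|---|---|---|---|
| IQF | 1 | $O(K)$ | $K$ |
| Any shallow layer | 1 | arbitrary | at least $cK$ |
| $R_2$ | 2 | $O(K\log K)$ | at most $1+J(J+3)/4$ |
| Sorting | 2 | see Section 1.1 | $1$ |

*Table 1: Worst-case $\ell_1$ amplification of non-crossing layers.*

## 5 DISCUSSION

The linear error amplification of IQF is shared, up to a constant, by every shallow non-crossing layer. Extra width cannot change its order, while a second hidden layer of near-linear size makes it polylogarithmic. The lower bound is a worst-case statement about the layer. It does not say how often a network trained end to end produces the bad inputs.

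We leave open the true constant in Theorem 1 and the smallest dimension in which Corollary 2 holds. We also do not know whether two hidden layers of near-linear size can achieve constant amplification.

---

# Supplementary Material

## A Proof of Lemma 1

Let $q\in\mathcal M$ and $h\ge1$. Since $q_k\le q_{k+h}$, we have
$$(y_k-y_{k+h})_+\le(y_k-q_k)_++(y_{k+h}-q_{k+h})_-.$$
Summing over $k$ gives
$$\sum_{k=1}^{K-h}(y_k-y_{k+h})_+\le\|y-q\|_1.\tag{4}$$

Now $R_{\rm IQF}(y)_k-y_k=\sum_{j<k}(y_j-y_{j+1})_+$. This vanishes for $k=1$, and by (4) it lies in $[0,\|y-q\|_1]$ for every $k$. The triangle inequality gives $\Lambda(R_{\rm IQF})\le K$.

Conversely, take $q=0$ and $y=te_1$ with $t\to\infty$. Then $R_{\rm IQF}(y)=t\mathbf 1$, so $\Lambda(R_{\rm IQF})\ge K$. Softplus differs from ReLU by at most $\log2$, and this difference is absorbed by $\eta$. ∎

## B Proof of Proposition 1

Suppose that $\phi$ satisfies (i)–(iii).

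### B.1 Normal Form

**Lemma 2.** There is a bias-free shallow ReLU network $f:\mathbb R^n\to\mathbb R^n$ that fixes every $\delta\ge0$ and satisfies, for all $\delta\in\mathbb R^n$,
$$f(\delta)\ge0,\qquad\sigma(f(\delta))\le|\sigma(\delta)|+0.01\|\delta\|_1.\tag{5}$$

*Proof.* Since $t_+-(-t)_+=t$, the map $T\delta=\phi(\delta)-\phi(-\delta)$ is linear. If $\sigma(\delta)=0$, then (ii) and (iii) apply to both $\delta$ and $-\delta$, and give $\|T\delta\|_1\le2\epsilon\|\delta\|_1$.

Put $\nu(\delta)=\sum_l(\delta_l)_-$ and define
$$f(\delta)=\phi(\delta)+\sigma(\delta)_-\,Te_1+4\epsilon\,\nu(\delta)\mathbf 1 .$$
The added terms are bias-free ReLU units that vanish for $\delta\ge0$.

If $\sigma(\delta)\ge0$, then $f(\delta)\ge0$ and $\sigma(f(\delta))\le\sigma(\delta)+(4n+1)\epsilon\|\delta\|_1$.

If $\sigma(\delta)<0$, let $\delta^0=\delta-\sigma(\delta)e_1$. Then $\sigma(\delta^0)=0$ and $\|\delta^0\|_1\le\|\delta\|_1+|\sigma(\delta)|=2\nu(\delta)$. Hence $\|T\delta^0\|_1\le4\epsilon\nu(\delta)$, and
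$$f(\delta)=\phi(-\delta)+T\delta^0+4\epsilon\,\nu(\delta)\mathbf 1\ge0.$$
The same formula gives $\sigma(f(\delta))\le|\sigma(\delta)|+(4n+5)\epsilon\|\delta\|_1$.

Finally, $(4n+5)\epsilon\le0.01$. ∎

**Lemma 3.** The network $f$ can be written as
$$f_j(\delta)=\delta_j+\sum_ic_{ij}(w_i^\top\delta)_-,\qquad w_i\ge0,\quad w_i\ne0 .$$

*Proof.* Using $t_+=t+t_-$, merge units whose weight vectors are proportional, and discard zero units. Then $f$ is a linear map plus $\sum_ic_i(w_i^\top\delta)_-$, where all $c_i\neq0$ and the $w_i$ are nonzero and pairwise non-proportional.

Suppose that some $w_i$ has entries of both signs. Its hyperplane then meets the open positive orthant at a point that lies on none of the other hyperplanes. The map $f$ is not differentiable at that point, yet it is the identity nearby, which is a contradiction.

We may therefore orient every $w_i$ to be non-negative, changing only the linear part. All units now vanish on the orthant, so the linear part is the identity. ∎

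### B.2 Curvature Bounds

On the open positive orthant, define the smooth functions
$$F_j(u)=\sum_ic_{ij}\,(w_i^\top u)\log(w_i^\top u).$$
Their Hessians are the bilinear forms
$$H_j(u)[\theta,\theta']=\sum_ic_{ij}\frac{(w_i^\top\theta)(w_i^\top\theta')}{w_i^\top u}.$$
For $B\subseteq\{1,\dots,n\}$, put $F_B=\sum_{j\in B}F_j$ and $H_B=\sum_{j\in B}H_j$. Let $u_B$ be $u$ with the coordinates outside $B$ set to zero.

**Lemma 4.** Let $u$ have positive coordinates, and let $|\theta|\le u$ and $|\theta'|\le u$. Then:

- (a) $H_j(u)[\theta,\theta]\ge-2u_j$;
- (b) $u_j^2\,\partial_j^2F_j(u)\ge u_j$;
- (c) $\sum_jH_j(u)[\theta,\theta]\le2\sigma(\theta)^2/\sigma(u)+0.04\,\sigma(u)$;
- (d) if $\theta$ and $\theta'$ have disjoint supports, then $|H_B(u)[\theta,\theta']|\le1.01\,\sigma(u)$ for every $B$.

*Proof.* For $|a|\le b$ and $b>0$,
$$\int_0^1\big[(sb+a)_-+(sb-a)_-\big]ds=\int_0^1(|a|-sb)_+\,ds=\frac{a^2}{2b}.$$
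Since $w_i\ge0$, this applies to $a=w_i^\top\theta$ and $b=w_i^\top u$. Lemma 3 then yields
$$H_j(u)[\theta,\theta]=2\int_0^1\big[f_j(su+\theta)+f_j(su-\theta)\big]ds-2u_j.\tag{6}$$

Part (a) follows from (6) and $f\ge0$.

For (b), take $\theta=u_je_j$. Then $f_j(su+\theta)=(s+1)u_j$ and $f_j(su-\theta)\ge0$. The right side of (6) is therefore at least $3u_j-2u_j$.

For (c), sum (6) over $j$ and apply (5). The main term is evaluated with
$$\int_0^1\big(|sb+a|+|sb-a|\big)ds=b+\frac{a^2}b,\qquad a=\sigma(\theta),\quad b=\sigma(u).$$
The error term is bounded with $\|su+\theta\|_1+\|su-\theta\|_1\le2\sigma(u)$.

For (d), let $|\zeta|\le u$. Parts (a) and (c) give
$$-2\sigma(u_B)\le H_B(u)[\zeta,\zeta]\le2.04\,\sigma(u)+2\sigma(u_{B^c}).$$
This interval has length $4.04\,\sigma(u)$. Both $\zeta=\theta+\theta'$ and $\zeta=\theta-\theta'$ satisfy $|\zeta|\le u$, and the two values of the form differ by $4H_B(u)[\theta,\theta']$. ∎

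### B.3 Evaluation at a Random Point

Let $u_1,\dots,u_n$ be independent with density $\pi(t)=\kappa t^{-2}$ on $[1,e^{100}]$, where $\kappa=(1-e^{-100})^{-1}$. Their mean is $\mu=100\kappa\ge100$. Define the tent function
$$\chi(x)=\min(x,100-x)/50,\qquad 0\le x\le100,$$
and write $\chi_l=\chi(\log u_l)$. Then $0\le\chi_l\le1$ and $\mathbb E[\chi_lu_l]=\mu/2$.

Let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of $u$. Put $\theta_l=\xi_l\sqrt{\chi_l}\,u_l$, so that $|\theta|\le u$. We estimate the numbers
$$D_{lj}=\mathbb E\big[\chi_l\,u_l^2\,\partial_l^2F_j(u)\big]$$
in three ways.

**The Diagonal.** Lemma 4(b) gives
$$\sum_jD_{jj}\ge0.5\,n\mu.\tag{7}$$

**The Total.** Averaging over the signs gives $\sum_{l,j}D_{lj}=\mathbb E\sum_jH_j(u)[\theta,\theta]$. Moreover,
$$\mathbb E_\xi\,\sigma(\theta)^2=\sum_l\chi_lu_l^2\le e^{100}\sigma(u).$$
Lemma 4(c), with $n\ge e^{100}$ and $\mu\ge100$, now gives
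$$\sum_{l,j}D_{lj}\le2e^{100}+0.04\,n\mu\le0.06\,n\mu.\tag{8}$$

**The Off-diagonal Part.** Assign each index to $A$ or $B$ by independent fair coins, independently of $u$ and $\xi$. For $\lambda\in[e^{-4},1]$, put $u^\lambda=u_A+\lambda u_B$ and
$$\Psi(\lambda)=\mathbb E\sum_{l\in A}\chi_l\,u_l^2\,(\partial_l^2F_B)(u^\lambda).$$
A pair $l\ne j$ has $l\in A$ and $j\in B$ with probability $1/4$, so
$$\Psi(1)=\tfrac14\sum_{l\ne j}D_{lj}.\tag{9}$$

We first bound $\Psi$ from below. Since $|\theta_A|\le u^\lambda$, Lemma 4(a) at the point $u^\lambda$ gives
$$\Psi(\lambda)=\mathbb E\,H_B(u^\lambda)[\theta_A,\theta_A]\ge-2\lambda\,\mathbb E\,\sigma(u_B)=-\lambda\,n\mu.\tag{10}$$

Next we show that $\Psi$ varies slowly. The product $t^2\pi(t)$ is constant, and $\chi$ vanishes at both endpoints. Integration by parts therefore gives, for every smooth $G$,
$$\int_1^{e^{100}}\chi(\log t)\,t^2G''(t)\,\pi(t)\,dt=-\int_1^{e^{100}}\chi'(\log t)\,t\,G'(t)\,\pi(t)\,dt.$$
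Condition on the partition, and apply this in each coordinate $l\in A$ with the other coordinates fixed. We obtain
$$\Psi(\lambda)=-\mathbb E\big[\nabla F_B(u^\lambda)^\top v\big],\qquad v_l=\chi'(\log u_l)\,u_l\,\mathbf 1\{l\in A\}.$$

All points $u^\lambda$ lie in a fixed compact subset of the open orthant, so we may differentiate under the expectation:
$$\lambda\Psi'(\lambda)=-\mathbb E\,H_B(u^\lambda)[v,\lambda u_B].$$
The vectors $50v$ and $\lambda u_B$ have disjoint supports, and both are bounded in absolute value by $u^\lambda$. Lemma 4(d) gives
$$|\lambda\Psi'(\lambda)|\le\frac{1.01}{50}\,\mathbb E\,\sigma(u^\lambda)\le0.0202\,n\mu.$$

Integrating from $e^{-4}$ to $1$ and using (10), we find
$$\Psi(1)\ge-(e^{-4}+4\cdot0.0202)\,n\mu\ge-0.1\,n\mu.$$
By (9), $\sum_{l\ne j}D_{lj}\ge-0.4\,n\mu$. Adding (7) gives $\sum_{l,j}D_{lj}\ge0.1\,n\mu$, which contradicts (8). This proves Proposition 1. ∎

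## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 2

Put $n=n_0$ and $k_0=\lfloor K/2\rfloor$. For $\delta\in\mathbb R^n$, define $y(\delta)\in\mathbb R^K$ by
$$y(\delta)_k=\begin{cases}0,&k\le k_0,\\ \delta_1+\dots+\delta_{k-k_0},&k_0<k<k_0+n,\\ \sigma(\delta),&k\ge k_0+n.\end{cases}$$
For $1\le j\le n$, let
$$\phi_j(\delta)=R(y(\delta))_{k_0+j}-R(y(\delta))_{k_0+j-1}.$$

Then $\phi$ is a bias-free shallow ReLU network. It satisfies (i) because $R$ fixes $\mathcal M$, and (ii) because $R$ is non-crossing. By Proposition 1, it violates (iii). By positive homogeneity, there is a $\delta$ with $\|\delta\|_1=1$ and $s:=\sigma(\delta)\in[0,1]$ such that $y=y(\delta)$ satisfies
$$R(y)_{k_0+n}-R(y)_{k_0}>s+\epsilon_0.$$

Set $q_k=0$ for $k\le k_0$ and $q_k=s$ for $k>k_0$. The vectors $y$ and $q$ can differ only for $k_0<k<k_0+n$, and there by at most 1. This proves part 1.

Since $R(y)$ is non-decreasing, the last display implies
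$$R(y)_k<-\frac{\epsilon_0}2\ \text{ for all }k\le k_0,\qquad\text{or}\qquad R(y)_k>s+\frac{\epsilon_0}2\ \text{ for all }k\ge k_0+n.\tag{11}$$
Because $K\ge4n$, each of these index sets has at least $K/4$ elements. This proves part 2. ∎

### C.2 Proof of Theorem 1

If $K<4n_0$, then $cK<1\le\Lambda(R)$. Assume now that $K\ge4n_0$, that $R$ has the form (2), and that (1) holds with finite $\Lambda$ and $\eta$. We reduce to a bias-free ReLU network by averaging over scales:
$$R^{(T)}(y)=\frac1T\int_0^Te^{-x}R(e^xy)\,dx.$$
Since $\mathcal M$ is a closed convex cone, $R^{(T)}$ is non-crossing. Applying (1) to the pairs $(e^xy,e^xq)$ gives
$$\|R^{(T)}(y)-q\|_1\le\Lambda\|y-q\|_1+\eta/T.$$

By the growth assumption, the numbers
$$\gamma_i^\pm(T)=\frac1T\int_0^Te^{-x}\psi_i(\pm e^x)\,dx$$
are bounded in $T$. Choose a sequence $T\to\infty$ along which they all converge, with limits $\gamma_i^\pm$. For fixed $t\ne0$, shifting the integration variable by $\log|t|$ changes the range of integration by a bounded amount. Hence, along this sequence,
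$$\frac1T\int_0^Te^{-x}\psi_i(e^xt)\,dx\to\gamma_i^+t_++\gamma_i^-t_-.$$
This also holds for $t=0$, and the contribution of $b$ tends to zero.

Thus $R^{(T)}$ converges pointwise to a bias-free shallow ReLU network $\bar R$. It is non-crossing and satisfies (1) with $\eta=0$, so it fixes $\mathcal M$. Theorem 2 applied to $\bar R$ gives
$$\Lambda\,n_0\ge\frac K4\cdot\frac{\epsilon_0}2,$$
that is, $\Lambda\ge cK$. ∎

### C.3 Proofs of Corollaries 1 and 2

*Corollary 1.* Take $y,q,s,k_0$ from Section C.1. Let $Z=0$ with probability $k_0/K$ and $Z=s$ otherwise. Each $q_k$ is an $\alpha_k$-quantile of $Z$, so it minimizes the corresponding expected quantile loss. The two upper bounds follow from
$$\|\mathrm{sort}(y)-q\|_1\le\|y-q\|_1\le n_0.$$

In the first case of (11), each knot $k\le k_0$ has excess quantile loss at least $\alpha_k\epsilon_0/2$, because $Z\ge0$. In the second case, each knot $k\ge k_0+n$ has excess at least $(1-\alpha_k)\epsilon_0/2$, because $Z\le s$.

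In either case, $M\ge K/4$ knots are involved, and their weights sum to $M^2/(2K)\ge K/32$. All other knots have non-negative excess. Therefore
$$\mathcal E(R(y))\ge\frac2K\cdot\frac K{32}\cdot\frac{\epsilon_0}2=\frac{\epsilon_0}{32}.\qquad∎$$

*Corollary 2.* Suppose that such a network $P$ exists, and let $n=d+1$. An affine change of coordinates identifies $\mathbb R^d$ with the hyperplane $\{\sigma=1\}\subset\mathbb R^n$, and $\Delta$ with the non-negative part of this hyperplane.

Every affine function on the hyperplane extends to a linear function on $\mathbb R^n$. Extending all affine parts of $P$ gives a bias-free shallow ReLU network $\phi$ with
$$\phi(\delta)=\sigma(\delta)\,P(\delta/\sigma(\delta))\qquad\text{whenever }\sigma(\delta)>0.$$
By continuity, $\phi$ satisfies (i)–(iii), even with $\epsilon=0$. This contradicts Proposition 1. ∎

### C.4 Proof of the Remark

The map $y\mapsto R(y)-R(-y)$ is linear. For $y\in\mathcal M$ it has the same increments as $y$, because $R(y)=y$ and $R(-y)$ is constant. Since $\mathcal M$ has nonempty interior, the increments agree for every $y$.

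The increments of $R(-y)$ are non-negative. Hence each increment of $R(y)$ is at least the corresponding increment of $y$.

Take $q=0$ and $y=te_k$, where $k=\lfloor K/2\rfloor+1$ and $t>0$. Then $R(y)_k-R(y)_{k-1}\ge t$. By monotonicity,
$$\|R(y)\|_1\ge t\min(k-1,K-k+1)=t\lfloor K/2\rfloor.$$
Letting $t\to\infty$ proves the claim. ∎

## D Proof of Theorem 3

In each step from $\ell$ to $\ell-1$, we use $h$, $d$ and $m$ as in (3). Note that $d_k^\ell=d_k+d_{k+h}$.

By the choice of padding, $d_k^\ell$ can be negative only if both $k$ and $k+2^\ell$ lie in $\{1,\dots,K\}$. In particular, $d^J\ge0$.

**The Budgets.** Let $p^\ell=d^\ell-C^\ell$. Then $p^J=0$, and (3) gives
$$p_k^{\ell-1}=\tfrac12\big(p_{k-h}^\ell+p_k^\ell+(d_{k-h})_-+(d_{k+h})_-\big).\tag{12}$$
Hence $p^\ell\ge0$, that is, $C^\ell\le d^\ell$, for all $\ell$.

**Absence of Crossing.** We prove by downward induction on $\ell$ that
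$$r_{k+2^\ell}^\ell-r_k^\ell\ge(C_k^\ell)_+\qquad\text{for all }k\in\mathbb Z.\tag{13}$$
For $\ell=J$, this holds with equality. Assume it for $\ell$.

The number $C_k^\ell-(d_{k+h})_+$ is at most $C_k^\ell$. It is also at most $d_k$, because $C_k^\ell\le d_k+d_{k+h}$. Therefore $m_k\ge\big(C_k^\ell-(d_{k+h})_+\big)_+$, and
$$
\begin{aligned}
2\big(r_{k+h}^{\ell-1}-r_k^{\ell-1}\big)&=r_{k+h}^\ell-r_{k-h}^\ell-m_{k-h}+m_k\\
&\ge(C_{k-h}^\ell)_+-m_{k-h}+m_k\\
&\ge\big(C_{k-h}^\ell-(d_{k-h})_+\big)_++\big(C_k^\ell-(d_{k+h})_+\big)_+\\
&\ge2\,(C_k^{\ell-1})_+ .
\end{aligned}
$$
The last step uses convexity of the positive part. This proves (13), and the case $\ell=0$ shows that $R_2(y)\in\mathcal M$.

**Error Bound.** Fix $q\in\mathcal M$ and put $E=\|y-q\|_1$. Norms of sequences are taken over $\mathbb Z$. By (4), $\|(d^\ell)_-\|_1\le E$ for all $\ell$. Equation (12) then gives $\|p^\ell\|_1\le(J-\ell)E$.

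If $d_k\le0$, then $m_k=0$. If $d_k>0$, then
$$0\le d_k-m_k\le(d_k-C_k^\ell)_+=(p_k^\ell-d_{k+h})_+.$$
In both cases,
$$|m_k-d_k|\le(d_k)_-+(d_{k+h})_-+p_k^\ell.$$

Let $e^\ell=r^\ell-y$, so that $e^J=0$. By (3),
$$e_k^{\ell-1}=\tfrac12\big(e_k^\ell+e_{k-h}^\ell+m_{k-h}-d_{k-h}\big).$$
Consequently,
$$\|e^{\ell-1}\|_1\le\|e^\ell\|_1+E+\tfrac12(J-\ell)E.$$
Summing over $\ell=1,\dots,J$ gives $\|e^0\|_1\le J(J+3)E/4$. The stated bound follows from the triangle inequality.

**Depth and Size.** The first hidden layer computes $(y_k)_+$, $(y_k)_-$ and $(y_k-y_{k+2^\ell})_+$ for indices in $\{1,\dots,K\}$. The padded values, all $d_k^\ell$, all $(d_k^\ell)_+=d_k^\ell+(d_k^\ell)_-$, and hence all $C_k^\ell$ are linear functions of these units.

The second hidden layer computes the two rectified terms in each $m_k$, and passes $(y_k)_+$ and $(y_k)_-$ through unchanged. The output is linear in these units.

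The outputs $r_1^0,\dots,r_K^0$ require $r_k^\ell$, $C_k^\ell$ and $m_k$ only for $1-2^J<k\le K$, which is at most $3K$ indices per level. The number of units and the cost of evaluating (3) are therefore both $O(K\log K)$. ∎
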